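# Non-Maximal Variational Sums of Monotone Operators and Inertial Viscosity Methods with Vanishing Resolvent Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variational sum of two maximal monotone operators is the lower limit of the sums of their Yosida approximations. It has been an open question whether this sum is maximal whenever the two domains meet. We show that it need not be, even in the plane, and even for two skew-adjoint operators with a dense common domain. We then characterize the operators on a real Hilbert space whose variational sum with every such partner is maximal. For operators with closed domain, the condition is strict convexity of the domain. In a separable infinite-dimensional Hilbert space, we prove that the variational sums of pairs with intersecting domains are exactly the nonempty representable operators. Finally, we consider an inertial viscosity method for a solvable split variational inclusion, with constant step size and with resolvent parameter equal to a slowly vanishing viscosity parameter. It converges strongly for all contractions if and only if the associated variational limit is maximal.

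## 1. Introduction

Splitting methods treat several monotone operators through their individual resolvents. When the resolvent parameters tend to zero, such a method implicitly adds the operators, although their pointwise sum may fail to be maximal. This paper studies the operator produced in the limit.

Let $\mathscr H$ be a real Hilbert space. We identify an operator $K:\mathscr H\to2^{\mathscr H}$ with its graph and denote its domain by $D(K)$. For maximal monotone $K$ and $\mu>0$, put
$$J^K_\mu=(I+\mu K)^{-1},\qquad K_\mu=\mu^{-1}(I-J^K_\mu),\qquad K_0=K,\qquad J^K=J^K_1 .$$
The normal cone operator of a closed convex set $C$ is $N_C$. In particular, $N_{\{x\}}=\{x\}\times\mathscr H$.

Let $B$ and $K$ be maximal monotone on $\mathscr H_1$ and $\mathscr H_2$, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. The split variational inclusion problem asks for $x$ with $0\in Bx$ and $0\in K(Ax)$. Its solution set is denoted by $\Gamma$. In 2012, Byrne et al. [1] gave resolvent algorithms for this problem, and in 2014, Kazmi and Rizvi [2] gave a viscosity version. Pan and Wang [3] proposed an inertial viscosity method for finitely many pairs of operators and a nonexpansive mapping $S$. For identical pairs, $S=I$ and a constant step size, it reads
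$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ w_n=J^B_{\beta_n}\big[z_n-\lambda A^*(I-J^K_{\beta_n})Az_n\big],\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)w_n,\end{cases}\tag{1}$$
where $f$ is a contraction. Their convergence theorem allows arbitrary positive $\beta_n$. Scale conditions for related iterations with vanishing resolvent parameters are studied in [4]. We shall see that the case $\beta_n=\alpha_n$ of (1) leads to an old question about sums of operators.

In 1970, Brezis, Crandall and Pazy [5] studied $B+K$ through the approximations $B+K_\mu$. In 1994, Attouch, Baillon and Théra [6] introduced the *variational sum*
$$B+_vK=\liminf\,(B_\nu+K_\mu),\qquad \nu,\mu\ge0,\quad 0<\nu+\mu\to0,$$
where the lower limit is that of graphs in the norm topology. They proved that it equals $\overline{B+K}$ when this closure is maximal. They also proved that $\partial g_1+_v\partial g_2=\partial(g_1+g_2)$ for proper lower semicontinuous convex functions with intersecting domains, with no further qualification condition.

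In 2003, Pennanen, Revalski and Théra [7] defined the related *variational composition* $\liminf_{\mu\downarrow0}A^*K_\mu A$. In 2009, García [8] showed that $B+_vK$ contains $B+K$. García and Lassonde [9] then proved that $B+_vK$ is always representable by a convex function, and they recorded its maximality as an open question. We know of no later solution. Pathologies of a different generalized addition, defined for self-adjoint operators by Trotter's formula, were studied by Chernoff [10].

The variational sum can be empty if the domains are disjoint, so we consider pairs with $D(B)\cap D(K)\neq\emptyset$. We answer the question negatively and determine the extent of the failure.

- Theorem 1 shows that $K$ has a maximal variational sum with every partner only if each of these sums is covered by Rockafellar's sum theorem or is the normal cone of a point. In particular, every unbounded linear maximal monotone operator has a partner, possibly nonlinear, for which maximality fails.
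- Theorem 2 is the converse of the García–Lassonde theorem in separable infinite-dimensional Hilbert spaces: every nonempty representable operator is a variational sum.
- Theorem 3 gives the asymptotic behavior of (1) when $\Gamma\ne\emptyset$ and $\beta_n=\alpha_n$ vanishes slowly.

Section 4 contains explicit counterexamples.

## 2. Preliminaries

**Definition 1.** A maximal monotone operator $K$ is *universally summable at* $x\in D(K)$ if $B+_vK$ is maximal monotone for every maximal monotone $B$ with $x\in D(B)$.

**Definition 2** ([11]). An operator $T$ is *representable* if there is a lower semicontinuous convex function $\varphi:\mathscr H\times\mathscr H\to(-\infty,\infty]$ such that $\varphi(x,u)\ge\langle x,u\rangle$, with equality exactly on $T$.

**Lemma 1** ([12], Chapters 20, 21, 23 and 25). *Every monotone operator has a maximal monotone extension, and a monotone $T$ is maximal if and only if $I+T$ is onto. If $B$ and $K$ are maximal monotone, then:*

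(i) *$J^K_\mu$ is firmly nonexpansive, $k=K_\mu x$ if and only if $k\in K(x-\mu k)$, and $\langle K_\mu x-K_\mu y,x-y\rangle\ge\mu\|K_\mu x-K_\mu y\|^2$;*

(ii) *$\overline{D(K)}$ is convex, and $\operatorname{int}D(K)$, if nonempty, is convex and dense in $D(K)$;*

(iii) *(Rockafellar–Veselý) $K$ is not locally bounded at any point of $\overline{D(K)}\setminus\operatorname{int}D(K)$;*

(iv) *(Rockafellar) $B+K$ is maximal if $D(B)\cap\operatorname{int}D(K)\ne\emptyset$.*

For a sequence or family of maximal monotone operators $T_\sigma$, the set $\liminf T_\sigma$ consists of the pairs whose distance to $T_\sigma$ tends to zero. It is monotone. Since resolvents are nonexpansive,
$$(x,z-x)\in\liminf T_\sigma\iff J^{T_\sigma}z\to x.\tag{2}$$
Thus $\liminf T_\sigma$ is maximal exactly when $J^{T_\sigma}z$ converges strongly for every $z$.

**Lemma 2** ([13]). *If $a_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, then $a_n\to0$.*

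Fix $B$, $K$, $A$ and $\lambda>0$. By Lemma 1, for $\mu>0$ the inclusion
$$z\in y+By+\lambda A^*K_\mu(Ay+h)$$
has a unique solution $y=Y_\mu(z,h)$. Put $R_\mu z=Y_\mu(z,0)$. Except in Lemma 3 and Theorem 3, we take $A=I$ and $\lambda=1$, so that $R_\mu=(I+B+K_\mu)^{-1}$.

**Lemma 3.** *Let $y=Y_\mu(z,h)$, $y'=Y_\mu(z,h')$, $k=K_\mu(Ay+h)$ and $k'=K_\mu(Ay'+h')$. Then*
$$\|y-y'\|^2+\lambda\mu\|k-k'\|^2\le\lambda\langle k-k',h-h'\rangle.\tag{3}$$
*Consequently,*
$$\|Y_\mu(z,h)-Y_\mu(z',h')\|\le\|z-z'\|+\tfrac12\sqrt{\lambda/\mu}\,\|h-h'\|.\tag{4}$$

**Proof.** Monotonicity of $B$ gives $\|y-y'\|^2\le-\lambda\langle k-k',A(y-y')\rangle$, and Lemma 1(i) then yields (3). Maximizing over $\|k-k'\|$ gives (4) for $z=z'$. Finally, $Y_\mu(\cdot,h)$ is a resolvent, so it is nonexpansive. $\square$

The next lemma reduces the two parameters of the variational sum to one. Part (i) is due to García [8].

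**Lemma 4.** *Let $B$ and $K$ be maximal monotone, with $b_0\in Bx_0$ and $k_0\in Kx_0$. Then:*

(i) *$B+K\subset B+_vK$;*

(ii) *$J^{B_\nu+K_\mu}z-R_{\nu+\mu}z\to0$ as $\nu+\mu\to0$, so $(x,z-x)\in B+_vK$ if and only if $R_\mu z\to x$;*

(iii) *if $R'_\mu$ corresponds to the pair $B(\cdot+x_0)-b_0$, $K(\cdot+x_0)-k_0$, then $x_0+R'_\mu z-R_\mu(z+x_0+b_0+k_0)\to0$.*

**Proof.** Translations of the argument commute with Yosida approximation, so let $x_0=0$. Put $x=J^{B_\nu+K_\mu}z$. Then $z=x+b+k$, where $b\in B(x-\nu b)$ and $k\in K(x-\mu k)$. Adding the monotonicity inequalities with $(0,b_0)$ and $(0,k_0)$ gives
$$\langle x,z-b_0-k_0-x\rangle\ge\nu\langle b,b-b_0\rangle+\mu\langle k,k-k_0\rangle .$$
Hence
$$\|x\|^2+\nu\|b\|^2+\mu\|k\|^2\le\|z-b_0-k_0\|^2+\nu\|b_0\|^2+\mu\|k_0\|^2.\tag{5}$$
For $z=b_0+k_0$ we get $x\to0$. Since $x_0,b_0,k_0$ were arbitrary, this proves (i).

With $\sigma=\nu+\mu$, Lemma 1(i) gives $x-\nu b=Y_\sigma(z-\nu b,\nu(z-x))$. By (4) and (5),
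$$\|x-R_\sigma z\|\le2\nu\|b\|+\tfrac12\sqrt\sigma\,\|z-x\|=O(\sqrt\sigma),$$
which proves (ii). Similarly, $R'_\mu z=Y_\mu(z+b_0+k_0,\mu k_0)$, and (4) gives (iii). $\square$

By Lemma 4(iii), we may normalize a pair with intersecting domains so that $0\in B0\cap K0$. Then $R_\mu0=0$ and
$$\|R_\mu z\|^2\le\langle R_\mu z,z\rangle.\tag{6}$$

## 3. Main Results

**Theorem 1.** *Let $K$ be maximal monotone on a real Hilbert space, and let $x\in D(K)$. The following are equivalent:*

(i) *$K$ is universally summable at $x$;*

(ii) *every maximal monotone $B$ with $x\in D(B)$ satisfies $D(B)\cap\operatorname{int}D(K)\ne\emptyset$ or $B+_vK=N_{\{x\}}$.*

*If these conditions fail, there are a maximal monotone $B$ with $0\in Bx$ and a point at which $(I+B+K_\mu)^{-1}$ has no weak limit as $\mu\downarrow0$.*

**Proof.** Condition (ii) implies (i) by Lemmas 1(iv) and 4(i). Suppose that (ii) fails for an operator $B^0$. We prove the last assertion, which shows that (i) fails. Normalize so that $x=0$ and $0\in B^00\cap K0$.

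If $\operatorname{int}D(K)=\emptyset$, we first change $B^0$. There is $p\in D(K)\setminus\{0\}$, since otherwise $B^0+K=N_{\{0\}}$ and so $B^0+_vK=N_{\{0\}}$. Replace $B^0$ by $N_{[0,p]}$. By Lemma 4(i), this operator also violates (ii).

In Steps 1 and 2, $R_\mu$ and $Y_\mu$ refer to the pair $(B^0,K)$. Since $B^0+_vK\ne N_{\{0\}}$, inequality (6) provides $z$, $\varepsilon>0$ and $\mu_j\downarrow0$ such that
$$\langle R_{\mu_j}z,z\rangle\ge3\varepsilon.\tag{7}$$

**Step 1.** We show that, along a subsequence, there is a unit vector $\eta$ with
$$\inf_{y\in D(B^0)}\mu_j\|K_{\mu_j}(y+t\eta)\|^2\to\infty\qquad\text{for each }t\in(0,1].\tag{8}$$

*Case 1: $\operatorname{int}D(K)\ne\emptyset$.* This open convex set is disjoint from the convex set $\overline{D(B^0)}$. By separation and Lemma 1(ii), there is a unit vector $\eta$ with $\langle y-v,\eta\rangle\ge0$ for all $y\in D(B^0)$ and $v\in D(K)$. Taking $v=J^K_\mu(y+t\eta)$ gives $\mu\|K_\mu(y+t\eta)\|\ge t$, and (8) follows.

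*Case 2: $\operatorname{int}D(K)=\emptyset$.* By Lemma 1(ii) and (iii), there are $(v_i,k_i)\in K$ with $v_i\to p/2$ and $\|k_i\|\to\infty$. Put $d_i=k_i/\|k_i\|$. For $(v,k)\in K$, monotonicity gives
$$\langle v-v_i,d_i\rangle\le\|v-v_i\|\,\|k\|/\|k_i\|.$$
Thus $\langle v-p/2,d_i\rangle\le o(1)$, uniformly on bounded subsets of the graph of $K$. The choices $v=0$ and $v=p$ show that $\langle p,d_i\rangle\to0$.

For fixed $j$, the pairs $(J^K_{\mu_j}u,K_{\mu_j}u)$ with $\|u\|\le\|p\|+1$ form a bounded subset of the graph. Hence one of the vectors $d_i$, which we call $e_j$, satisfies
$$\langle y-J^K_{\mu_j}u,e_j\rangle\ge-\sqrt{\mu_j}\qquad(y\in[0,p],\ \|u\|\le\|p\|+1).$$
The vectors $\mu_j^{-1/2}e_j$ are unbounded. By the uniform boundedness principle, there is a unit vector $\eta$ with $\mu_j^{-1/2}\langle\eta,e_j\rangle\to+\infty$ along a subsequence. Taking $u=y+t\eta$, we obtain
$$\sqrt{\mu_j}\,\|K_{\mu_j}(y+t\eta)\|\ge t\mu_j^{-1/2}\langle\eta,e_j\rangle-1,$$
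which proves (8).

**Step 2.** We find small shifts along $\eta$ that barely move the solution but make the $\eta$-component of $K_{\mu_j}$ large.

Fix a level $\ell\in\{\varepsilon,2\varepsilon,3\varepsilon\}$. By (7) and continuity, choose $s_j\in[0,1]$ with $\langle R_{\mu_j}(s_jz),z\rangle=\ell$. Define the continuous functions
$$y_j(t)=Y_{\mu_j}(s_jz,t\eta),\qquad k_j(t)=K_{\mu_j}(y_j(t)+t\eta),\qquad\omega_j(t)=\langle\eta,k_j(t)\rangle .$$
Since $0\in B^00\cap K0$, we have $\|y_j(t)\|^2+\mu_j\|k_j(t)\|^2\le\langle s_jz,y_j(t)\rangle+t\omega_j(t)$. This inequality and (3) give, respectively,
$$\mu_j\|k_j(t)\|^2\le\tfrac14\|z\|^2+t\omega_j(t),\qquad\|y_j(t)-y_j(0)\|^2\le t\big(\omega_j(t)-\omega_j(0)\big).\tag{9}$$

Pass to a subsequence on which $\omega_j(0)$ converges in $[-\infty,\infty]$ for each of the three levels. We claim that there are $t_j\to0$ such that
$$t_j\omega_j(t_j)\to0,\qquad y_j(t_j)-y_j(0)\to0,\tag{10}$$
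and one of the following alternatives holds:

- $t_j>0$ and $\omega_j(t_j)\to+\infty$;
- $t_j<0$ and $\omega_j(t_j)\to-\infty$.

If $\omega_j(0)\to\pm\infty$, continuity allows us to take a sufficiently small $t_j$ of the same sign. Suppose that $\omega_j(0)$ is bounded. By (8) and (9), $\omega_j(t)\to+\infty$ for each $t\in(0,1]$. Hence there are $\tau_j\to0^+$ with $\omega_j(\tau_j)\ge\tau_j^{-1/2}>\omega_j(0)$ for large $j$. Choose $t_j\in(0,\tau_j]$ with $\omega_j(t_j)=\tau_j^{-1/2}$. Then $0<t_j\omega_j(t_j)\le\tau_j^{1/2}$, and (9) completes the proof of (10).

**Step 3.** We construct $B$. Two of the three levels satisfy the same alternative. Replacing $(\eta,t_j)$ by $(-\eta,-t_j)$ if necessary, we may assume that it is the first. Use one of these levels for even $j$ and the other for odd $j$. Write $y_j,k_j,\omega_j$ for the values at $t_j$, and put
$$u_j=y_j+t_j\eta,\qquad b_j=s_jz-y_j-k_j\in B^0y_j,\qquad a_j=2z-u_j-k_j .$$
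The sequence $u_j$ is bounded, and $\langle u_j,z\rangle$ has different limits along even and odd indices. Also,
$$a_j=b_j+(2-s_j)z-t_j\eta,\qquad\langle\eta,b_j\rangle=-\omega_j+O(1).$$

Since $\langle y_j,b_j\rangle\ge0$, (10) gives $\langle u_j,a_j\rangle\ge\varepsilon+o(1)$. Monotonicity of $B^0$ gives
$$\langle u_i-u_j,a_i-a_j\rangle\ge(t_i-t_j)(\omega_j-\omega_i)-C,$$
with $C$ independent of $i$ and $j$. For fixed $i$, the right side tends to $+\infty$ as $j\to\infty$.

We can therefore select inductively an infinite set of indices, alternately even and odd, such that the pairs $(u_j,a_j)$ together with $(0,0)$ form a monotone set. Let $B$ be a maximal monotone extension. Since $k_j=K_{\mu_j}u_j$, the selected indices satisfy
$$(I+B+K_{\mu_j})^{-1}(2z)=u_j .$$
This sequence has no weak limit. $\square$

We now express the criterion geometrically. For a set $C$ containing $x$, consider the condition
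$$\text{the open segment }(x,y)\text{ lies in }\operatorname{int}D(K)\text{ for every }y\in C\setminus\{x\}.\tag{11}$$

**Corollary 1.** *Let $K$ be maximal monotone and $x\in D(K)$.*

(i) *For universal summability at $x$, condition (11) with $C=D(K)$ is necessary, and with $C=\overline{D(K)}$ it is sufficient.*

(ii) *If $K=\partial g$ with $g$ proper, lower semicontinuous and convex, then (11) with $C=\operatorname{dom}g$ is necessary and sufficient.*

**Proof.** Normalize so that $x=0$ and $0\in K0$. In (ii), also let $g(0)=0=\min g$.

*Necessity.* Let $y\in C\setminus\{0\}$ and $B=N_{[0,y]}$. We check that $B+_vK\ne N_{\{0\}}$. In (i), this follows from Lemma 4(i). In (ii), $R_\mu(Ly)$ minimizes $g_\mu+\frac12\|\cdot-Ly\|^2$ on $[0,y]$, where the Moreau envelope satisfies $0\le g_\mu\le g$. For large $L$,
$$\|R_\mu(Ly)-Ly\|^2\le2g(y)+(L-1)^2\|y\|^2<L^2\|y\|^2,$$
so $R_\mu(Ly)\not\to0$. By Theorem 1, $[0,y]$ meets $\operatorname{int}D(K)$. Both endpoints belong to $\overline{D(K)}$, so Lemma 1(ii) gives (11).

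*Sufficiency.* We verify Theorem 1(ii). Let $0\in B0$ and $D(B)\cap\operatorname{int}D(K)=\emptyset$. Put $y_\mu=R_\mu z$, $k_\mu=K_\mu y_\mu$ and $v_\mu=y_\mu-\mu k_\mu\in D(K)$. By (5), $y_\mu$ is bounded and $y_\mu-v_\mu\to0$. Thus each weak sequential cluster point $y$ of $y_\mu$ lies in $\overline{D(B)}\cap\overline{D(K)}$. In (ii), it also lies in $\operatorname{dom}g$, because
$$g(v_\mu)\le\langle k_\mu,v_\mu\rangle\le\langle k_\mu,y_\mu\rangle\le\langle z-y_\mu,y_\mu\rangle\le\tfrac14\|z\|^2 .$$
The segment $[0,y]\subset\overline{D(B)}$ misses $\operatorname{int}D(K)$, so (11) forces $y=0$. Hence $R_\mu z\rightharpoonup0$, and (6) makes the convergence strong. Therefore $B+_vK=N_{\{0\}}$. $\square$

Thus an operator with closed domain is universally summable at all points of its domain exactly when the boundary of the domain contains no nondegenerate segment. An operator whose domain has empty interior and more than one point is universally summable nowhere. This applies to every unbounded linear maximal monotone operator, for example $-\Delta$ on $L^2(\mathbb R^d)$.

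The next theorem identifies all operators that occur as variational sums.

**Theorem 2.** *Let $\mathscr H$ be separable and infinite-dimensional. An operator $T$ on $\mathscr H$ equals $B+_vK$ for some maximal monotone $B$ and $K$ with $D(B)\cap D(K)\ne\emptyset$ if and only if $T$ is nonempty and representable.*

**Proof.** Such a sum is nonempty by Lemma 4(i), and every variational sum of maximal monotone operators is representable by [9].

Conversely, let $\varphi$ represent $T\neq\emptyset$. Translations of the graph preserve representability, so by Lemma 4(iii) we may assume that $(0,0)\in T$.

**Step 1.** We find maximal monotone operators $T_n\ni(0,0)$ with $T=\liminf T_n$. This is trivial if $T$ is maximal, so assume that $D=\{x+u:(x,u)\in T\}\neq\mathscr H$. For $z\notin D$, put
$$\Phi(x,u)=\tfrac14\|z-x-u\|^2+\varphi(x,u)-\langle x,u\rangle\ge0,\qquad\delta(z)=\inf\Phi .$$
The function $\Phi(x,u)-\frac14\|x-u\|^2$ is convex. If $\Phi(x_n,u_n)\to0$, then $x_n+u_n\to z$, and the midpoint inequality shows that $x_n-u_n$ is Cauchy. By lower semicontinuity, the limit of $(x_n,u_n)$ belongs to $T$, contradicting $z\notin D$. Hence $\delta(z)>0$.

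We now use the minimax argument familiar from Kirszbraun's extension theorem. Let $F\subset T$ be finite and nonempty, and let $E$ be the span of $z$ and the components of the points of $F$. For probability weights $\pi$ on $F$ with barycenter $(\bar x,\bar u)$, convexity of $\varphi$ gives
$$\max_{p\in E}\sum_F\pi(x,u)\langle p-x,z-p-u\rangle=\tfrac14\|z-\bar x-\bar u\|^2+\sum_F\pi(x,u)\langle x,u\rangle-\langle\bar x,\bar u\rangle\ge\delta(z).$$
By the minimax theorem, some $p\in E$ satisfies $\langle p-x,z-p-u\rangle\ge\delta(z)$ on $F$. Take a unit vector $e\perp E$ and put $p^\pm=p\pm\sqrt{\delta(z)}\,e$. Each of the two sets $F\cup\{(p^\pm,z-p^\pm)\}$ is monotone. Thus $F$ has two maximal monotone extensions whose resolvents at $z$ are $2\sqrt{\delta(z)}$ apart.

By separability, countably many of the open balls with center $z\notin D$ and radius $\frac12\sqrt{\delta(z)}$ cover $\mathscr H\setminus D$. List their centers so that each occurs infinitely often. Let $F_n\ni(0,0)$ be increasing finite subsets of $T$ with dense union. Let $T_{2n-1}$ and $T_{2n}$ be the two extensions of $F_n$ associated with the $n$th center.

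By density and nonexpansiveness, $J^{T_n}(x+u)\to x$ for all $(x,u)\in T$. If $z'\notin D$, then $z'$ lies in a selected ball with some center $z$, and $\|J^{T_{2n-1}}z'-J^{T_{2n}}z'\|\ge\sqrt{\delta(z)}$ infinitely often. By (2), $\liminf T_n=T$.

**Step 2.** We define $B$ and $K$. Put $G_n=(1-\frac1n)J^{T_n}+\frac1{2n}I$, and define $G_s$ for real $s\ge1$ by linear interpolation. Each $G_s$ is firmly nonexpansive and fixes $0$, and $G_nz-J^{T_n}z\to0$ for all $z$. Since $2G_s-I$ is a strict contraction, $\langle G_sz,z-G_sz\rangle>0$ for $z\ne0$.

Every $G_sz$ lies in the ball with diameter $[0,z]$. Hence $\|G_sz-G_{s'}z\|\le\|z\|\min\{1,|s-s'|\}$. Let $\|z\|,\|z'\|\le n$, and put $x=G_sz$, $u=z-x$, $x'=G_{s'}z'$, $u'=z'-x'$. Comparing $x'$ with $G_sz'$ and using firm nonexpansiveness, we obtain
$$\langle x-x',u-u'\rangle\ge-4n^2\min\{1,|s-s'|\}.\tag{12}$$

Choose a dense sequence of nonzero vectors $\zeta_l$ with $\|\zeta_l\|\le l$, and put
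$$E_n=\operatorname{span}\{G_m\zeta_l:\ m,l\in\{1,\dots,n+2\}\}.$$
By Baire's theorem, there is a unit vector $\eta\notin\bigcup_nE_n$. Choose $e_n\perp E_n$ with $\langle\eta,e_n\rangle=1$. Next choose $c_n>0$ so that $nc_n$ is nonincreasing, $nc_n\|e_{n+1}\|\to0$, and
$$\langle G_s\zeta_l,\zeta_l-G_s\zeta_l\rangle\ge4c_n\qquad(l\le n,\ n\le s\le n+1).\tag{13}$$

Divide the positive integers into consecutive blocks of lengths $L_1\le L_2\le\cdots$, to be chosen in Step 3. As $j$ runs through block $n$, let $s_j$ run through $n,n+1/L_n,\dots,n+1-1/L_n$, and put
$$\omega_j=2^{j+2}\ge8n,\qquad t_j=c_n/\omega_j .$$
For $j$ in block $n$ and $l\le n$, form the pairs
$$\big(x\pm t_j\eta,\ \tfrac12u\mp\omega_je_n\big),\qquad x=G_{s_j}\zeta_l,\quad u=\zeta_l-x.\tag{14}$$
Let $B'$ consist of $(0,0)$ and the pairs with upper signs. Let $K'$ consist of $(0,0)$ and the pairs with lower signs.

**Step 3.** We choose the $L_n$ so that $B'$ and $K'$ are monotone. The monotonicity product of (14) with $(0,0)$ is
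$$\tfrac12\langle x,u\rangle\pm\tfrac12t_j\langle\eta,u\rangle-c_n,$$
which is nonnegative by (13). Two pairs with the same index $j$ and the same signs are monotonically related, because $G_{s_j}$ is firmly nonexpansive.

Let $i<j$ lie in blocks $m\le n$, with associated vectors $(x,u)$ and $(x',u')$. Since $x,x'\perp e_n$, the monotonicity product equals
$$\tfrac12\langle x-x',u-u'\rangle\pm\tfrac12(t_i-t_j)\langle\eta,u-u'\rangle\mp\omega_i\langle x-x',e_m\rangle+(t_i-t_j)(\omega_j-\omega_i).$$
The last term is at least $t_i\omega_j/4$, and the second has modulus at most $nt_i\le t_i\omega_j/8$. By (12), the product is at least
$$\tfrac18c_m2^{j-i}-2n^2\min\{1,s_j-s_i\}-\omega_i|\langle x-x',e_m\rangle|.\tag{15}$$

If $n\le m+1$, then $x,x'\in E_m$, so the last term vanishes. Also $s_j-s_i\le(j-i)/L_m$. Hence (15) is nonnegative when $L_m\ge16(m+1)^2/c_m$.

If $n\ge m+2$, then $j-i>L_{n-1}$. The subtracted terms total at most $2n^2+2n\omega_i\|e_m\|$, and $\omega_i$ is bounded in terms of $L_1,\dots,L_{n-2}$. Hence (15) is nonnegative when $L_{n-1}$ is large enough.

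These requirements can be met inductively. Let $B$ and $K$ be maximal monotone extensions of $B'$ and $K'$. Both contain $(0,0)$.

**Step 4.** We compute $B+_vK$. In (14), put $k=\frac12u+\omega_je_n$. Then $x+t_j\eta=Y_\mu(\zeta_l+t_j\eta,\ \mu k-2t_j\eta)$ for every $\mu>0$. By (4),
$$\|R_\mu\zeta_l-G_{s_j}\zeta_l\|\le2t_j+\frac{t_j}{\sqrt\mu}+\frac{\sqrt\mu}2\big(\|\zeta_l\|+\omega_j\|e_n\|\big).\tag{16}$$

For $j$ in block $n$, put $\sigma_j=nt_j$. These numbers decrease strictly to zero. For small $\mu$, define $j=j(\mu)$ by $\sigma_j\le\sqrt\mu<\sigma_{j-1}$. Then
$$t_j/\sqrt\mu\le1/n,\qquad\sqrt\mu\,\omega_j\le2(n-1)c_{n-1},$$
so the right side of (16) tends to zero as $\mu\downarrow0$. By density, $R_\mu z-G_{s_{j(\mu)}}z\to0$ for every $z$.

The parameter $s_{j(\mu)}$ tends to infinity and takes every large integer value. Hence $R_\mu z$ converges if and only if $J^{T_n}z$ does, and the limits agree. By (2) and Lemma 4(ii), $B+_vK=\liminf T_n=T$. $\square$

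We return to the iteration (1), with a general bounded linear operator $A$.

**Theorem 3.** *Suppose that $\Gamma\ne\emptyset$, $\lambda>0$ and $\lambda\|A\|^2<2$. Let $f$ be a contraction with coefficient $\rho<1$, and let $\{x_n\}$ be generated by (1), where:*

(i) *$\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$;*

(ii) *$\beta_n=\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$.*

*Let $y_\mu$ be the fixed point of $R_\mu\circ f$. Then $\|x_n-y_{\alpha_n}\|\to0$. Moreover, $\{x_n\}$ converges strongly for every contraction $f$ if and only if*
$$M=\liminf_{\mu\downarrow0}\,(B+\lambda A^*K_\mu A)$$
*is maximal monotone. In that case, its limit is the unique $y$ with $f(y)-y\in My$.*

**Proof.** By translation, assume that $0\in\Gamma$. The mapping $U_\alpha=J^B_\alpha(I-\lambda\alpha A^*K_\alpha A)$ is nonexpansive and fixes $0$. Let $p=p_\alpha$ be the fixed point of the contraction $\alpha f+(1-\alpha)U_\alpha$. Then $\|p\|\le\|f(0)\|/(1-\rho)$. Below, $\alpha$ and $\alpha'$ are small, and $C$ denotes constants independent of them. Put
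$$w=U_\alpha p,\qquad k=K_\alpha Ap,\qquad d=p-w=\frac{\alpha}{1-\alpha}(f(p)-p).$$
Since $d/\alpha=f(p)-w$, we have $f(p)-w-\lambda A^*k\in Bw$. That is, $w=Y_\alpha(f(p),Ad)$. As $\|d\|\le C\alpha$, inequality (4) gives
$$(1-\rho)\|p_\alpha-y_\alpha\|\le C\sqrt\alpha.\tag{17}$$
Monotonicity with respect to the origin gives
$$\lambda\alpha\|k\|^2\le\lambda\langle k,Ap\rangle\le\langle f(p)-w,w\rangle+C\alpha\|k\|,$$
so $\|k\|\le C\alpha^{-1/2}$.

Let primes denote the same quantities for $\alpha'$. By Lemma 1(i),
$$w'=Y_\alpha\big(f(p'),\,Ad'+(\alpha-\alpha')k'\big).$$
Also $\|d-d'\|\le C(\alpha\|p-p'\|+|\alpha-\alpha'|)$. Hence (4) yields
$$\|p-p'\|\le(\rho+C\sqrt\alpha)\|p-p'\|+C|\alpha-\alpha'|/\sqrt{\alpha\alpha'},$$
and therefore
$$\|p_\alpha-p_{\alpha'}\|\le C\,\frac{|\alpha-\alpha'|}{\sqrt{\alpha\alpha'}}.\tag{18}$$

Condition (ii) implies $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. With (18), it also gives $\|p_{\alpha_{n+1}}-p_{\alpha_n}\|=o(\alpha_n)$. Using (i), we obtain
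$$\|x_{n+1}-p_{\alpha_{n+1}}\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-p_{\alpha_n}\|+o(\alpha_n).$$
Lemma 2 and (17) prove the first assertion.

Every small $\mu$ lies between two consecutive terms $\alpha_n,\alpha_{n+1}$ with $n$ large. By (17) and (18), $\{x_n\}$ therefore converges strongly, or weakly, exactly when $y_\mu$ does as $\mu\downarrow0$. For $f\equiv z$ we have $y_\mu=R_\mu z$. So strong convergence for all $f$ implies that $M$ is maximal, by (2).

Conversely, let $M$ be maximal, and let $y$ be the fixed point of $J^M\circ f$. Then
$$(1-\rho)\|y_\mu-y\|\le\|R_\mu f(y)-J^Mf(y)\|\to0.\qquad\square$$

For $A=I$ and $\lambda=1$, Lemma 4(ii) gives $M=B+_vK$. Theorem 1 and the preceding proof then give the following result.

**Corollary 2.** *Let $A=I$, $\lambda=1$ and $0\in Kx$, and assume conditions (i) and (ii) of Theorem 3. The iteration (1) converges strongly for every contraction $f$ and every maximal monotone $B$ with $0\in Bx$ if and only if $K$ is universally summable at $x$. Otherwise, for some such $B$ and some constant $f$, it does not converge even weakly.*

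## 4. Examples

**Example 1.** Let $X$ be a Hilbert space and $a\in X$ a unit vector. Let $\gamma:[0,\infty)\to X$ be 1-Lipschitz with $\|\gamma(\tau)\|\le1$. On $X\oplus\mathbb R$, consider the pairs
$$\Big(\big(2a+\gamma(\tau),\,e^{-\tau}\big),\ \big(2a-\gamma(\tau),\,-e^{\tau}\big)\Big),\qquad\tau\ge0 .$$
The monotonicity product of two of them is
$$2\cosh(\tau-\tau')-2-\|\gamma(\tau)-\gamma(\tau')\|^2\ge0,$$
and the product with the origin is $3-\|\gamma(\tau)\|^2>0$. Let $K$ be a maximal monotone operator containing these pairs and the origin. Let $B=N_{X\times\{0\}}$.

For $\mu=e^{-2\tau}$ and $u=2a-\gamma(\tau)$, we have $K_\mu(2a+\gamma(\tau)+\mu u,0)=(u,-e^\tau)$. Hence
$$R_\mu(4a,0)=\Big(2a+\gamma\big(\tfrac12\log\tfrac1\mu\big),\,0\Big)+O(\mu).$$

Take $X=\mathbb R$, $a=1$ and $\gamma=\sin$. Then $B+_vK$ is not maximal on $\mathbb R^2$. The dimension is minimal, since Corollary 1(i) excludes a counterexample on $\mathbb R$. For the embedding $Ax=(x,0)$, the first component of $R_\mu(z,0)$ is $(I+A^*K_\mu A)^{-1}z$. So the variational composition of [7] can also fail to be maximal.

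If $X$ is infinite-dimensional, let $\gamma$ follow successive quarter circles through an orthonormal sequence. Then $R_{\mu_n}(4a,0)$ fails to converge strongly for every sequence $\mu_n\to0$.

**Example 2.** Both operators can be linear, with a dense common domain. On $\ell^2$ with basis $(e_i)_{i\ge1}$, put
$$c_i=2^{10^i},\qquad S_i\xi=c_i(\xi_ie_{i+1}-\xi_{i+1}e_i),\qquad B=\sum_{i\text{ odd}}S_i,\qquad K=\sum_{i\text{ even}}S_i .$$
On their natural domains, $B$ and $K$ are block diagonal and skew-adjoint, hence maximal monotone. Both domains contain the finitely supported sequences. We have $B_\mu+K_\mu=\sum_i(S_i)_\mu$ and
$$\|(S_i)_\mu-S_i\|\le\mu c_i^2,\qquad\|(S_i)_\mu-\mu^{-1}P_i\|\le(\mu^2c_i)^{-1},$$
where $P_i$ projects onto $\operatorname{span}\{e_i,e_{i+1}\}$.

Let $\xi\in\operatorname{span}\{e_1,\dots,e_n\}$ solve $\xi+\sum_{i<n}S_i\xi=e_1$, so that $\|\xi\|\le1$. Put $\mu=c_n^{-3}$ and $\tilde\xi=\xi-\mu c_n\xi_ne_{n+1}$. Apply the first estimate for $i\le n$ and the second for $i=n+1$. The terms $\pm c_n\xi_ne_{n+1}$ cancel, leaving
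$$(I+B_\mu+K_\mu)\tilde\xi=e_1+O(1/c_n).$$
Hence $J^{B_\mu+K_\mu}e_1=\xi+O(1/c_n)$.

Elimination gives $\xi_1=1/r_1$, where $r_n=1$ and $r_i=1+c_i^2/r_{i+1}$. This is a divergent continued fraction of the classical Stieltjes type. Indeed, $r_{i+1}\le2$ implies $r_i\ge c_i^2/2$, which implies $r_{i-1}\le2$. Thus $\xi_1\ge1/2$ for odd $n$, while $\xi_1\le2/c_1^2$ for even $n$. By (2), $B+_vK$ is not maximal.

**Remark 1.** Apply (1) to the planar pair of Example 1 with $A=I$, $\lambda=1$, $f\equiv(4,0)$, $\alpha_n=\beta_n=(n+1)^{-1/2}$ and the inertial rule of [3]. For all starting points, Theorem 3 gives
$$x_n=\big(2+\sin(\tfrac14\log n),\,0\big)+o(1).$$
These data satisfy the hypotheses of [3, Theorem 1], with two identical pairs of weight $1/2$ and with set-valued operators as in the corollaries there. That theorem therefore needs an additional restriction on the resolvent parameters. Its proof passes from small resolvent residuals to membership in $\Gamma$, and this step is not valid for arbitrary vanishing parameters.

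## 5. Conclusions

The variational sum of two maximal monotone operators with intersecting domains need not be maximal. An operator on a Hilbert space avoids this failure for all partners only under the alternative in Theorem 1. In separable infinite-dimensional Hilbert spaces, nonemptiness and representability are the only restrictions on such a sum. Under the hypotheses of Theorem 3, maximality of the variational limit decides whether the inertial viscosity method converges for all contractions.

Corollary 1 makes the criterion purely geometric for subdifferentials and for operators whose domain is closed or has empty interior. For the remaining operators, Theorem 1 is still exact, but the geometric necessary and sufficient conditions may differ. Variational sums in Banach spaces have not been considered here.
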